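# Co-design of Vehicle Motion and Transmission Power over Clarke Fading: Logarithmic Energy Replaces the Occupation Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers moment stabilization over a wireless link that a vehicle shadows periodically. State-dependent Markov models of such links are abstracted from Rayleigh fading, and the co-design built on them describes the vehicle by the fraction of time it spends in each region. The paper asks what replaces these fractions on the Rayleigh channel itself. The setting is a two-rate link with Clarke's Doppler spectrum and a piecewise constant signal-to-noise ratio (SNR) profile whose period is an integer number $\ell$ of coherence times. Stabilizability with sufficiently frequent transmissions is decided by an $\ell\times\ell$ Toeplitz determinant, up to a gap that is doubly logarithmic in the peak SNR. Now let the shadow be opaque, let $E$ be the clear part of the cycle, and let $q$ be the open-loop moment growth rate per coherence time. As $q\to\infty$ with $\ell/q\to c$, the least constant power is $\exp((y_E(c)+o(1))q)$, where $y_E(c)$ solves a logarithmic energy problem. For small $c$ it equals $1+c\ln(1/\operatorname{cap}E)$, so the logarithmic capacity of $E$ takes the place of its measure. For a given occupation measure and number of passages through the shadow, equal and equally spaced passages minimize this exponent. Finally, for suitably short transmission intervals, the least average power of an acknowledgement-driven policy that has $M$ states and pauses in the shadow has exponent $2^{1-M}y_E(c)$.

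## I. Introduction

### A. Background and Motivation

A forklift that passes between a sensor and a controller interrupts the control loop. Hu and Tamba [1] model this by a *state-dependent Markov channel* (SD-MC), whose transition probabilities depend on the vehicle's position and on the transmission power. Their co-design first selects an occupation measure and a power policy under a stability constraint. It then finds the cheapest vehicle policy with that occupation measure.

The SD-MC is an abstraction. In [1, Example 2.2] it is obtained from Rayleigh fading through level-crossing rates, which describe typical fades. Stability in expectation, however, depends on very long and very rare fades. This raises a question about the underlying channel: *which feature of the vehicle's motion determines the power needed for stability, and which motion is best?*

The answer rests on the fact that Clarke fading is band-limited. A gain that is very small during all clear periods cannot recover much during a moderately long shadow. The cost of a shadow is therefore governed by analytic continuation, and hence by potential theory.

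### B. Related Work

Stabilization over Markov channels is characterized in [2]. State-dependent channels are treated in [1], [3], [4], and power policies for nonlinear loops in [5]. These works use Markov or independent channel models. The level-crossing abstraction comes from [6], and its limits as a description of Clarke's model [7] are discussed in [8].

The closest probabilistic results concern the event that a stationary Gaussian process stays in a fixed ball. Existence, positivity and continuity of its exponent are established in [9], and related small-deviation estimates appear in [10]. The present problem has a time-varying barrier, and it requires estimates that are uniform as the period and the SNR grow together.

Three ideas are borrowed from other areas.

- Toeplitz determinants on an arc were studied by Widom [11]. The transition that ends the linear regime in Theorem 4.3 appears, for one arc, in Charlier and Claeys [12].
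- Theorem 4.5 uses Dubinin's dissymmetrization [13]. The corresponding extremal property of capacity is known [14].
- Squaring the power after each failure is familiar from retransmission protocols [15], including over correlated fading [16]. The new part of Theorem 4.6 is the converse, which covers all finite-state policies of the stated form.

### C. Contributions

For the model of Section II, this paper proves the following.

- One Toeplitz determinant gives nearly matching sufficient and necessary conditions for stabilization (Theorem 4.1).
- For opaque shadows, the exponent of the least power is found for every limiting ratio $\ell/q\to c\in(0,\infty)$ (Theorem 4.3). It is not a function of the occupation measure.
- The motion that minimizes this exponent is identified (Theorem 4.5).
- Under the assumptions of Theorem 4.6, each additional state of the power policy halves the exponent of the least average power.

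Sections II and III give the model and the problems. Section IV states the results, Section V illustrates them, and Section VI concludes. The proofs are in Section VII.

*Notations:* Let $\mathbb T=\mathbb R/\mathbb Z$, identified with the unit circle. The logarithmic energy of a probability measure $\mu$ on $\mathbb T$ is
$$\mathcal I(\mu)=\iint\ln\frac{1}{|e^{2\pi ix}-e^{2\pi ix'}|}\,d\mu(x)\,d\mu(x')=\sum_{k\ge1}\frac{|\hat\mu(k)|^2}{k}.$$
For closed $E\subset\mathbb T$, the capacity is defined by $\ln(1/\operatorname{cap}E)=\min\{\mathcal I(\mu):\mu(E)=1\}$. Norms of state vectors are maximum norms.

## II. System Framework

### A. Plant, Quantizer and Controller

The architecture is that of [1]. The plant is $\dot x=f(x,u)$, where $f$ is Lipschitz in $x$ with constant $a>0$, uniformly in $u$. The controller runs a copy $\hat x$ of the plant and applies $u=\kappa(\hat x)$. The nominal loop is assumed to satisfy, for some $C,\lambda>0$,
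$$|x(t)|\le Ce^{-\lambda t}|x(0)|+C\int_0^te^{-\lambda(t-s)}|x(s)-\hat x(s)|\,ds.\tag{1}$$

Both ends maintain a box with center $\hat x$ and half-width $\xi$ that contains $x$. Between packets, $\dot\xi=a\xi$. A delivered packet carries $r\ge1$ bits per coordinate and divides $\xi$ by $2^r$. Packets are sent every $T$ seconds, and deliveries are acknowledged.

### B. Fading Channel

Let $f_D$ be the maximum Doppler frequency. From now on, time is measured in *coherence times* $1/(2f_D)$, so the transmission interval is $\delta=2f_DT$. The gain $h$ is a stationary, circularly symmetric complex Gaussian process with unit variance and Clarke's spectral density
$$S(f)=\frac{2}{\pi\sqrt{1-4f^2}}\ \ge\ \frac2\pi,\qquad |f|<\tfrac12 .$$

The *margin* $w(t)\ge0$ is the mean received SNR divided by the decoding threshold. It is proportional to the power times the shadow attenuation. A packet sent at time $t$ is delivered if and only if $w(t)|h(t)|^2\ge1$.

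### C. Controlled Environment

The vehicle follows a deterministic cycle whose length $\ell$ is a positive integer. A margin profile $w$ is *admissible* if it is $\ell$-periodic and $[0,\ell)$ splits into intervals of length at least $1$ on which it is constant.

For an *opaque* shadow, the link is clear when $t/\ell\in E$ and has zero margin otherwise. Here $E\subset\mathbb T$ is a finite union of disjoint nondegenerate closed arcs of total length $\alpha\in(0,1)$. The occupation measure of the vehicle is $(\alpha,1-\alpha)$.

## III. Problem Formulation

Fix a moment order $m\ge1$. The case $m=1$ corresponds to stability in expectation in [1]. Put
$$q=\frac{ma}{2f_D},\qquad \beta=mr\ln2 .$$
If $N(t)$ counts the deliveries in $[0,t)$, then $\xi(t)^m=\xi(0)^me^{qt-\beta N(t)}$.

**Definition 3.1.** The link is *stabilizing* if $e^{qt}\,\mathbb E e^{-\beta N(t)}\to0$ exponentially. It is *blocked* if $e^{qt}\,\mathbb P\{N(t)=0\}\to\infty$.

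**Remark 3.2.** If the link is stabilizing, then (1), $|x-\hat x|\le\xi$ and Minkowski's inequality give $\mathbb E|x(t)|^m\to0$ exponentially.

Conversely, take the plant $\dot x=ax+u$, with $x(0)$ uniform on $[-1,1]$ and independent of the channel and the power policy. On $\{N(t)=0\}$ the controller has learned nothing about $x(0)$. Hence
$$\mathbb E|x(t)|^m\ge e^{qt}\,\mathbb P\{N(t)=0\}\inf_z\mathbb E|x(0)-z|^m .$$
A blocked link therefore defeats every encoder and controller.

**Problem 3.3 (Stability Problem).** Determine the profiles for which some transmission interval makes the link stabilizing.

**Problem 3.4 (Co-design Problem).** Given $\alpha$ and a bound on the number of passages through the shadow per cycle, minimize the power over the motion and the power policy.

**Remark 3.5.** In the two-state SD-MC of [1, Example 2.2], a clear slot ends an outage with probability $\delta\sqrt{\pi/(2w)}/(e^{1/w}-1)$. For large $w$ this is about $\delta\sqrt{\pi w/2}$. If no outage can end in the shadow and $\delta\to0$, the probability of an uninterrupted outage decays at a rate of about $\alpha\sqrt{\pi w/2}$. This depends on $E$ only through $\alpha$, and it reaches $q$ at $w\approx(2/\pi)(q/\alpha)^2$. Theorem 4.3 shows that both features are lost on the underlying channel.

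## IV. Main Results

### A. Conditions for Stochastic Stability

For an admissible profile, define
$$\mathbf T_\ell(w)=\Big[\frac1\ell\int_0^\ell w(t)e^{-2\pi i(j-k)t/\ell}dt\Big]_{j,k=0}^{\ell-1},\qquad \Psi_\ell(w)=\frac1\ell\ln\det\big(I+\mathbf T_\ell(w)\big).$$

**Theorem 4.1.** Let $w$ be admissible, and let $D=21+\lceil\frac12\log_2(1+\max w)\rceil$.

1. If $\Psi_\ell(w)\ge q+5$, the link is stabilizing for every $\delta$ with $\ell/\delta\in\mathbb N$ and
$$\delta\le\frac{\min\{1,\beta\}}{8\ell^3(q+2)}.$$
2. For every such profile,
$$\liminf_{t\to\infty}\frac1t\ln\mathbb P\{w|h|^2<1\text{ on }[0,t]\}\ge-\Psi_\ell(w)-\ln(32D^3).\tag{2}$$
Hence, if $\Psi_\ell(w)<q-\ln(32D^3)$, the link is blocked. This holds for all transmission times and all power policies whose margin never exceeds $w(t)$.

*Proof:* See Section VII-B.

**Remark 4.2.** The theorem allows any number of regions and any shadow depths. Since $\Psi_\ell$ is concave in $w$, allocating power along a given route so as to maximize it is a convex program.

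If a fixed profile is stretched so that $\ell\to\infty$, Szegő's theorem shows that $\Psi_\ell$ tends to the time average of $\ln(1+w)$. In that limit the occupation measure suffices. The next theorem treats the regime where $\ell$ is comparable to the margin in decibels.

For an opaque shadow, let $w^*$ be the infimum of the constant clear-link margins that are stabilizing for some $\delta$. Define
$$\boxed{\,y_E(c)=\inf_{\mu}\frac{1+c\,\mathcal I(\mu)}{\mu(E)}\,}\tag{3}$$
where $\mu$ ranges over the probability measures on $\mathbb T$ with $\mu(E)>0$. Let $g$ be the Green function of the complement of $E$ in the Riemann sphere, with pole at infinity. Put $g_E=\max_{\mathbb T}g$ and $V_E=\ln(1/\operatorname{cap}E)$.

**Theorem 4.3.** Fix $E$ and $\beta$. If $q\to\infty$ and $\ell/q\to c\in(0,\infty)$, then
$$\frac{\ln w^*}{q}\to y_E(c).$$
The function $y_E$ is concave and nondecreasing. It tends to $1$ as $c\to0$ and to $1/\alpha$ as $c\to\infty$. Moreover,
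$$y_E(c)=1+c\ln\frac1{\operatorname{cap}E}\qquad\text{whenever } c\,(2g_E-V_E)\le1.\tag{4}$$

*Proof:* See Section VII-C.

**Remark 4.4.** Write $y_\alpha$ for $y_E$ when $E$ is a single arc. For an arc, the classical values are $\operatorname{cap}E=\sin(\pi\alpha/2)$ and $g_E=\ln\cot(\pi\alpha/4)$. Thus
$$y_\alpha(c)=1-c\ln\sin\frac{\pi\alpha}2\qquad\text{for}\quad c\le\Big[\ln\Big(\cot^2\frac{\pi\alpha}4\,\sin\frac{\pi\alpha}2\Big)\Big]^{-1}.\tag{5}$$
For small $c$, the shadow barely changes the exponent. This remains true if it covers 99% of the cycle, even though each passage lasts an unbounded number of coherence times.

### B. Optimal Co-design of Motion and Power Policies

**Theorem 4.5.** If $E$ has total length $\alpha$ and at most $n$ arcs, then for every $c>0$,
$$y_E(c)\ge y_\alpha(c/n).$$
Equality holds when $E$ consists of $n$ equal, equally spaced arcs.

*Proof:* See Section VII-D.

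It remains to let the power react to acknowledgements. An *$M$-state policy* is silent and keeps its state while the link is shadowed. In a clear slot with state $v$, it draws a triple $(w,v^0,v^1)$ from a law that depends only on $v$ and has finite mean margin $\bar w_v$. The draw is independent of the fading and of earlier draws. The policy transmits with margin $w$, then moves to $v^1$ after a delivery and to $v^0$ after a failure. A policy that depends only on the last data rate, as in [1], has $M=2$.

Number the clear slots $k=1,2,\dots$. The *average power* of a policy is $\limsup_n n^{-1}\sum_{k\le n}\mathbb Ew_k$, maximized over initial states. Let $\bar w_M^*$ be its infimum over the $M$-state policies that are stabilizing from every initial state.

**Theorem 4.6.** Fix $E$, $\beta$ and $M\ge1$. Let $q\to\infty$ and $\ell/q\to c\in(0,\infty)$. Suppose that $\ell/\delta\in\mathbb N$, $q^4\delta\to0$ and $\ln(1/\delta)=o(q)$. Then
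$$\frac{\ln\bar w_M^*}{q}\to2^{1-M}y_E(c).$$

*Proof:* See Section VII-E.

**Remark 4.7.** Theorems 4.5 and 4.6 solve Problem 3.4 at the level of exponents. With at most $n$ passages and $M$ states, the optimal exponent is $2^{1-M}y_\alpha(c/n)$. Feedback does not lower the exponent of the *peak* power, by Theorem 4.1(2).

## V. Numerical Illustration

Take $\alpha=1/2$. Then (5) reads $y_\alpha(c)=1+\frac c2\ln2$, and it is valid for $c\le0.706$. The table lists the optimal exponents for $c=0.7$, evaluated from this formula.

| Passages per cycle | $M=1$ | $M=2$ | $M=3$ |
|---|---|---|---|
| 1 | 1.243 | 0.621 | 0.311 |
| 2 | 1.121 | 0.561 | 0.280 |
| 7 | 1.035 | 0.517 | 0.259 |

All rows have the same occupation measure, yet their powers differ by factors exponential in $q$. For a very slow vehicle, the first column would approach $1/\alpha=2$.

## VI. Conclusions

On Clarke's channel, the power needed for moment stability depends on the geometry of the shadowed times. A Toeplitz determinant measures this dependence. For opaque shadows, its scaling limit identifies the best motion and the value of memory in the power policy.

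The results use an exactly band-limited spectrum, a periodic vehicle and short transmission intervals. They concern moments rather than almost sure stability. Random motion and the exact threshold at a fixed transmission interval remain open.

## VII. Appendices

### A. Preliminaries

The following published facts are used.

**(F1)** [17] Let a stationary vector Gaussian sequence have spectral density $G$ on $[0,1)$, with $\ln\det G$ integrable. Its one-step prediction error covariance $\Sigma$ satisfies $\ln\det\Sigma=\int_0^1\ln\det G$. This number is also the limit of $n^{-1}\ln\det$ of the covariance of $n$ consecutive terms.

**(F2)** [18] For a centered Gaussian measure, the measure of an intersection of symmetric convex sets is at least the product of their measures.

**(F3)** Let $\Delta(x)=\prod_{j<k}|e^{2\pi ix_j/\ell}-e^{2\pi ix_k/\ell}|$. Heine's identity states that
$$\det(I+\mathbf T_\ell(w))=\frac1{\ell!}\int_{[0,\ell)^\ell}\Delta(x)^2\prod_j(1+w(x_j))\frac{dx_j}{\ell}.$$

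**(F4)** [19] The empirical eigenvalue measure of an $\ell\times\ell$ Haar unitary matrix satisfies a large deviation principle with speed $\ell^2$ and good rate function $\mathcal I$.

Let $\Lambda$ be a finite vector of continuous linear functionals on $C[0,\ell]$. For $\nu\in[0,1)$ and $0\le j<\ell$, put $f_j=-\frac12+(j+\nu)/\ell$. A time shift by $\ell$ multiplies all the functions $e^{2\pi if_jt}$ by the same phase. So, up to a rotation of frequency, the sequence $\Lambda(h(\cdot+n\ell))$ has spectral density
$$G(\nu)=B\,\mathbf S\,B^*,\qquad \mathbf S=\operatorname{diag}(S(f_j)),\tag{6}$$
where $B$ has columns $\ell^{-1/2}\Lambda(e^{2\pi if_j\cdot})$.

### B. Proof of Theorem 4.1

**Part 1, Step 1: sampling windows.** By (F3) and $\ell!\ge(\ell/e)^\ell$, there are distinct points $x_1,\dots,x_\ell$ with
$$\ell^{-\ell}\Delta(x)^2\prod_j(1+w(x_j))\ge e^{\ell(\Psi_\ell(w)-1)}.$$

Put $\epsilon=1/(2\ell)$ and $s=1/(4\ell^2)$. Consider an interval of constancy of length $L\ge1$ containing $k$ of the points. They cut it into $k+1$ gaps. Replace each gap $\gamma$ by $(1-\epsilon)\gamma+\epsilon L/(k+1)$, which is at least $(1-\epsilon)\gamma+s$. Call the new points $x_j'$, and let $J_j=[x_j',x_j'+s)$.

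These windows are disjoint, and $w=w(x_j)$ on $J_j$. Choose any $y_j\in J_j$. Every gap is then at least $1-\epsilon$ times its original length, and hence so is every circular distance. Concavity of the sine gives
$$\Delta(y)^2\ge(1-\epsilon)^{\ell(\ell-1)}\Delta(x)^2\ge e^{-\ell}\Delta(x)^2 .$$

**Step 2: one periodic sampling set.** Let $H_n=(h(y_j+n\ell))_{j\le\ell}$. In (6), $B$ is now a Vandermonde matrix up to phases and scaling, with $|\det B|^2=\ell^{-\ell}\Delta(y)^2$. By (F1),
$$\det\Sigma\ge(2/\pi)^\ell\,\ell^{-\ell}\Delta(y)^2 .$$

Let $P=\{j:w(y_j)\ge1\}$. The diagonal entries of $\Sigma$ are at most $1$, so Fischer's and Hadamard's inequalities give $\det\Sigma_P\ge\det\Sigma$. Bound the conditional Gaussian density by its maximum. Given all earlier $H_n$, the probability that all $\ell$ packets of the current cycle fail is at most
$$\frac1{\det\Sigma_P\prod_{j\in P}w(y_j)}\le\frac{2^\ell}{\det\Sigma\,\prod_j(1+w(y_j))}\le e^{-\ell(\Psi_\ell(w)-2-\ln\pi)}\le e^{-\ell(q+1.8)}.$$

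**Step 3: averaging.** Each window contains at least $K=\lfloor s/\delta\rfloor\ge1/(8\ell^2\delta)$ slots. The bound on $\delta$ gives $\beta K\ge\ell(q+2)$.

For $i\le K$, let $N_i$ count the deliveries in the $i$th slots of the windows during $n$ cycles. These slots repeat periodically because $\ell/\delta\in\mathbb N$. Since $N(n\ell)\ge\sum_iN_i$, Jensen's inequality and Step 2 give
$$\mathbb Ee^{-\beta N(n\ell)}\le\frac1K\sum_i\mathbb Ee^{-\beta KN_i}\le\big(e^{-\ell(q+2)}+e^{-\ell(q+1.8)}\big)^n\le e^{-(q+1)n\ell}.$$
This proves Part 1.

**Part 2, Step 1: change of measure.** Subdivide each cycle in the same way into at most $\ell$ intervals $J$ with lengths in $[1,2]$, on each of which $w$ equals a constant $w_J$. Let $U_J$ consist of the first $D$ orthonormal Legendre coefficients of $\sqrt{w_J}\,h$ on $J$. Let $U$ collect the $U_J$ over $n$ cycles, and let $K_n$ be its covariance. With $b=16D^3$, define
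$$d\mathbb Q=\det(I+bK_n)\,e^{-b\|U\|_2^2}\,d\mathbb P .$$

Under $\mathbb Q$, the process $h$ is centered Gaussian, and its covariance is dominated by the original one. The covariance of $U$ is $K_n(I+bK_n)^{-1}\preceq I/b$. Band limitation gives $\mathbb E_{\mathbb Q}|h^{(k)}(t)|^2\le\pi^{2k}$.

**Step 2: one interval.** Let $\Pi$ be the $L^2(J)$ projection onto polynomials of degree less than $D$. The squares of the first $D$ orthonormal Legendre polynomials sum to at most $D^2/|J|$. Therefore $\Pi$ has norm at most $D$ on $L^\infty(J)$, and
$$\mathbb E_{\mathbb Q}\sup_J\sqrt{w_J}\,|\Pi h|\le D\sqrt{D/b}=\tfrac14 .$$
Comparing $h$ with its Taylor polynomial at the midpoint of $J$ gives
$$\mathbb E_{\mathbb Q}\sup_J|h-\Pi h|\le(1+D)\sum_{k\ge D}\frac{\pi^k}{k!}\le2^D4^{-D}e^{4\pi}\le2^{19-D}.$$
By the choice of $D$, we have $\sqrt{w_J}\,2^{19-D}\le\frac14$. Markov's inequality now yields $\mathbb Q\{\sup_Jw_J|h|^2<1\}\ge\frac12$.

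Let $A_n$ be the intersection of these events over $n$ cycles. By (F2), $\mathbb Q(A_n)\ge2^{-n\ell}$, and so
$$\mathbb P(A_n)\ge2^{-n\ell}/\det(I+bK_n).\tag{7}$$

**Step 3: the determinant.** Apply (6) to the coefficients from one cycle. Bessel's inequality gives $B^*B\preceq\mathbf T_\ell(w)$. Since $b\mathbf S\succeq I$,
$$\det(I+bG)\le\det(b\mathbf S)\det\big((b\mathbf S)^{-1}+\mathbf T_\ell(w)\big)\le\det(b\mathbf S)\,e^{\ell\Psi_\ell(w)}.$$
By Jensen's inequality,
$$\int_0^1\ln\det(b\mathbf S)\,d\nu=\ell\int_{-1/2}^{1/2}\ln(bS)\,df\le\ell\ln b .$$
Apply (F1) to the spectral density $I+bG$. It gives
$$\lim_{n\to\infty}\frac{1}{n\ell}\ln\det(I+bK_n)\le\Psi_\ell(w)+\ln b .$$
Together with (7), this proves (2). On the event in (2), no packet with margin at most $w(t)$ is delivered. ∎

### C. Proof of Theorem 4.3

Fix $y>0$ and take $w(t)=e^{yq}1_E(t/\ell)$, which is admissible for large $\ell$. Let $\mu_\ell$ be the empirical measure in (F4). By (F3) and Weyl's formula for the eigenvalue density,
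$$\det(I+\mathbf T_\ell(w))=\mathbb E\exp\big(\ell^2v_\ell\,\mu_\ell(E)\big),\qquad v_\ell=\frac{\ln(1+e^{yq})}{\ell}\to\frac yc .$$

The map $\mu\mapsto\mu(E)$ is upper semicontinuous, and $\mu\mapsto\mu(\operatorname{int}E)$ is lower semicontinuous. They agree on measures of finite energy, which have no atoms. The two halves of Varadhan's lemma [20, Section 4.3] therefore give
$$\frac{\Psi_\ell(w)}q\to\max_\mu\{y\mu(E)-c\,\mathcal I(\mu)\}.\tag{8}$$

The maximum is attained, by compactness and upper semicontinuity. By (3), it exceeds $1$ if $y>y_E(c)$ and is below $1$ if $y<y_E(c)$. Since $\ln(32D^3)=O(\ln q)$, Theorem 4.1 gives $\ln w^*/q\to y_E(c)$.

The function $y_E$ is an infimum of nondecreasing affine functions of $c$, so it is concave and nondecreasing. Testing (3) with the equilibrium measure $\mu_E$ of $E$ and with the uniform measure gives
$$1\le y_E(c)\le\min\{1+cV_E,\ 1/\alpha\}.$$
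This gives the limit as $c\to0$. As $c\to\infty$, near-minimizers have energy $O(1/c)$, so they converge weakly to the uniform measure. Their masses on $E$ have upper limit at most $\alpha$, and hence $y_E(c)\to1/\alpha$.

Finally, the logarithmic potential of $\mu_E$ is $V_E-g$, and $g=0$ on $E$. For $\mu$ of finite energy, the difference $\mu-\mu_E$ has nonnegative energy. Hence
$$\mathcal I(\mu)\ge V_E-2\int g\,d\mu\ge V_E-2g_E(1-\mu(E)).$$
It follows that
$$1+c\,\mathcal I(\mu)\ge(1+cV_E)\mu(E)+(1-\mu(E))\big(1-c(2g_E-V_E)\big),$$
which proves (4). ∎

### D. Proof of Theorem 4.5

Since $y_\alpha$ is nondecreasing, we may assume that $E$ has exactly $n$ arcs.

**Step 1: a folding map.** We construct a continuous piecewise linear map $\tau:\mathbb T\to[0,\frac12]$ with slopes $\pm n$. It will send $E$ into $[0,\alpha/2]$ and take almost every value exactly $2n$ times.

Set $\tau=\alpha/2$ at the endpoints of the arcs. On an arc of length $L\le\alpha/n$, let $\tau$ descend for half the arc and then return. This misses the band of levels $[0,(\alpha-nL)/2]$. On an arc of length $L>\alpha/n$, let $\tau$ descend to $0$ and return. This leaves a spare length $L-\alpha/n$.

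The total spare length is $2/n$ times the total height of the missed bands. Cut these bands into finitely many sub-bands, and distribute them among the long arcs according to their spare lengths. For each sub-band, insert one excursion across it and back. Almost every level in $[0,\alpha/2]$ is now taken $2n$ times.

Repeat the construction on the $n$ complementary arcs, using the levels $[\alpha/2,\frac12]$. The resulting $\tau$ carries Lebesgue measure to the uniform probability measure on $[0,\frac12]$.

**Step 2: comparison of energies.** For a function $u$ on $\mathbb T\times[0,\infty)$, put
$$L_\mu(u)=\int u(x,0)\,d\mu(x)-\int_{\mathbb T}u(x,0)\,dx-\frac1{4\pi}\iint|\nabla u|^2 .$$
If $u(x,s)=2\operatorname{Re}\sum_{k\ge1}a_ke^{2\pi ik(x+is)}$, the last term equals $\sum_k k|a_k|^2$. Maximizing over the $a_k$ shows that $\mathcal I(\mu)$ is the supremum of $L_\mu$ over finite sums of this form. For an even measure, even sums suffice. By Dirichlet's principle, $L_\mu(u)\le\mathcal I(\mu)$ for every Lipschitz $u$ with finite Dirichlet integral.

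Given $\mu$, let $\nu$ be the even measure on $\mathbb T$ under which $|x|$ has law $\tau_*\mu$. Then $\nu([-\alpha/2,\alpha/2])\ge\mu(E)$. For an even finite sum $U$ as above, set
$$u(x,s)=U(\tau(x),ns)/n .$$
Then $|\nabla u|^2(x,s)=|\nabla U|^2(\tau(x),ns)$ almost everywhere. By Step 1, $L_\mu(u)=L_\nu(U)/n$. Taking the supremum over $U$ gives $\mathcal I(\mu)\ge\mathcal I(\nu)/n$. By (3), $y_E(c)\ge y_\alpha(c/n)$.

For equally spaced equal arcs, lift any $\nu$ to a $1/n$-periodic measure $\mu$. The mass of the clear set is unchanged, and the Fourier formula gives $\mathcal I(\mu)=\mathcal I(\nu)/n$. This proves equality. ∎

### E. Proof of Theorem 4.6

In this proof, $C$ and $c_0$ are positive constants that depend only on $M$ and may change from line to line. We take $\delta$ small. The clear slots are $t_1<t_2<\cdots$.

**Interpolation.** The Cameron–Martin space $\mathcal H$ of $h$ has norm
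$$\|F\|_{\mathcal H}^2=\int|\hat F|^2/S\le\frac\pi2\|F\|_{L^2}^2$$
on functions with spectrum in $[-\frac12,\frac12]$. Given $n\le M+1$ distinct points $s_j\in\delta\mathbb Z$, put $\omega_{ij}=\frac\pi2\min\{1/n,\,1/|s_i-s_j|\}$ and
$$F_i(t)=\operatorname{sinc}^2\Big(\frac{t-s_i}4\Big)\prod_{j\ne i}\frac{\sin\omega_{ij}(t-s_j)}{\sin\omega_{ij}(s_i-s_j)},\qquad \operatorname{sinc}x=\frac{\sin\pi x}{\pi x}.$$
These functions have spectrum in $[-\frac12,\frac12]$ and satisfy $F_i(s_j)=1_{\{i=j\}}$. Each denominator has modulus at least $\delta/n$. Hence
$$\|F_i\|_{\mathcal H}\le C\delta^{1-n},\qquad\sum_{t\in\delta\mathbb Z}|F_i(t)|\le C\delta^{-n}.\tag{9}$$
The reproducing property gives $|a_i|^2\le\|F_i\|_{\mathcal H}^2\,\mathbb E|\sum_ja_jh(s_j)|^2$. Therefore
$$\operatorname{Cov}\big(h(s_1),\dots,h(s_n)\big)\succeq c_0\delta^{2(n-1)}I.\tag{10}$$

**Upper bound.** Fix $y>y_E(c)$ and define $z$ by $z^{2^{M-1}}=e^{yq}$. Use states $0,\dots,M-1$, with margin $z^{2^j}$ in state $j$. After each clear slot, reset to state $0$ with probability $\delta$, independently of everything else. Otherwise, move up one state after a failure, if possible, and stay after a delivery.

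Let $N^{\rm top}(t)$ count the deliveries at constant margin $e^{yq}$, and let $R(t)$ count the resets. At most $M-1$ failures below the top state occur between resets, so
$$N(t)\ge N^{\rm top}(t)-(M-1)(1+R(t)).$$
The count $R(t)$ is independent of $h$, and $\mathbb Ee^{\beta(M-1)R(t)}\le\exp\big(e^{\beta(M-1)}(t+1)\big)$. It thus suffices to apply Theorem 4.1(1) with $q+e^{\beta(M-1)}$ in place of $q$. Its hypotheses hold for large $q$, by (8) and $q^4\delta\to0$. So the policy is stabilizing from every state.

Suppose the last reset occurred $A$ clear slots ago. To be in state $j$, the policy must have failed in $j$ distinct slots among these, with margins $z,z^2,\dots,z^{2^{j-1}}$. By (10) and a union bound, this has probability at most $A^j\delta^{-C}z^{1-2^j}$. The age $A$ has a geometric tail with parameter $\delta$, and the probability that no reset has occurred tends to zero. Hence $\limsup_k\mathbb Ew_k\le\delta^{-C}z$. Since $\ln(1/\delta)=o(q)$, the upper bound follows.

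**Lower bound, Step 1: every state leads to a large margin.** Fix $0<y<y_E(c)$ and a stabilizing policy. Put $W_v=1+\bar w_v/\delta$. Draw an edge $v\to v'$ if
$$\mathbb P\{w\le W_v,\ v^0=v'\mid v\}\ge\delta .$$
In any state, with probability at least $1-(M+1)\delta$, the draw has $w\le W_v$ and $v\to v^0$ is an edge.

Suppose that all states reachable from some $v$, including $v$, have $W_{v'}\le e^{yq}$. Start in $v$ and follow the failure transitions. With probability at least $\frac12e^{-2(M+1)t}$, all draws up to time $t$ are of the kind just described. This event is independent of $h$. If also $e^{yq}|h|^2<1$ at all clear times, then $N(t)=0$. By (2) and (8), the link is then blocked, once $q$ exceeds a bound that does not depend on the policy.

Consequently, from every state there is a path of at most $M-1$ edges to a state with $W_{v'}>e^{yq}$.

**Step 2: the policy cannot predict a very deep fade.** Fix $k$, and let $v_k$ be the state in clear slot $k$. Put $Z=(h(t_k),\dots,h(t_{k+M-1}))$. We claim that there are $\eta=c_0\delta^{2M}$ and a state $v$ such that
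$$\mathbb P\{v_k=v\mid Z=\zeta\}\ge\frac1{2M}\qquad\text{whenever }\|\zeta\|_\infty\le\eta.\tag{11}$$

Draw in advance an independent triple for every slot and every state, with margins $w_{i,v'}$. Then $v_k$ is a function of the triples with $i<k$ and of the bits $1\{w_{i,v'}|h(t_i)|^2\ge1\}$ with $i<k$.

Given $Z=\zeta$, the fading has the law of $h^0+m_\zeta$. Here $h^0=h-\mathbb E[h\mid Z]$, and $m_\zeta$ is the interpolant of $\zeta$ of least $\mathcal H$-norm. Let $F_\zeta=\sum_j\zeta_jF_j$ be the interpolant built above.

The difference $F_\zeta-m_\zeta$ vanishes at the $M$ sampling points, so it lies in the Cameron–Martin space of $h^0$. Its norm is at most $\|F_\zeta\|_{\mathcal H}$. By the Cameron–Martin formula, Pinsker's inequality and (9), the laws of $h^0+m_\zeta$ and $h^0+F_\zeta$ are within $C\delta^{1-M}\eta$ in total variation.

Next compare $h^0+F_\zeta$ with $h^0$, using the same triples. For $i<k$, (10) shows that $h^0(t_i)$ has variance at least $c_0\delta^{2M}$. So $|h^0(t_i)|$ has density at most $C\delta^{-M}$. By (9), the probability that any bit changes is at most
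$$C\delta^{-M}\sum_{i<k}|F_\zeta(t_i)|\le C\delta^{-2M}\eta .$$
Choose the constant in $\eta$ so that the two errors sum to at most $1/(2M)$. Taking $v$ to be a most likely value of $v_k$ under $h^0$ proves (11).

**Step 3: the cost of the path.** By Step 1, there is a path $v=u_0\to\dots\to u_j$ with $j\le M-1$ and $W_{u_j}>e^{yq}$. Index the coordinates of $Z$ from $0$. For $i\le j$, consider the event
$$\|Z\|_\infty\le\eta,\qquad |Z_l|^2<\eta^2/W_{u_l}\quad(0\le l<i).$$
The covariance of $Z$ is at most $MI$ and satisfies (10). Its density is therefore at least $c_0$ on $\|\zeta\|_\infty\le\eta$. So the event has probability at least $\delta^C/\prod_{l<i}W_{u_l}$.

Conditionally on this event, $v_k=u_0$ with probability at least $1/(2M)$, by (11). The next $i$ draws then produce failures along the path with probability at least $\delta^i$. Thus
$$\mathbb Ew_{k+i}\ge\bar w_{u_i}\,\mathbb P\{v_{k+i}=u_i\}\ge\delta^C\,\frac{W_{u_i}-1}{\prod_{l<i}W_{u_l}} .$$

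Put $\Omega_k=1+\sum_{i<M}\mathbb Ew_{k+i}$. Then $W_{u_i}\le\delta^{-C}\Omega_k\prod_{l<i}W_{u_l}$, and induction gives $W_{u_i}\le(\delta^{-C}\Omega_k)^{2^i}$. Taking $i=j$ yields
$$\Omega_k\ge\delta^Ce^{2^{1-M}yq}\qquad\text{for every }k.$$
The average power is therefore at least $(\delta^Ce^{2^{1-M}yq}-1)/M$. Since $\ln(1/\delta)=o(q)$, letting $y\uparrow y_E(c)$ completes the proof. ∎
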